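\documentclass[11pt,letterpaper,onecolumn]{IEEEtran}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\KL}{\mathsf{KL}}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\begin{document}
\title{How Much Side Information Removes\\ the Dispersion of a Gaussian Source?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Le, Tan and Motani showed that a Gaussian source under squared error keeps its dispersion of $1/2$ when both terminals observe it in Gaussian noise. We study how far other side information can lower this value. The source has unit variance, the distortion level is $D\in(0,1)$, and the side information is generated independently from blocks of $m$ samples. Suppose that it saves $r$ nats per sample at first order and leaves a positive rate. We prove an explicit lower bound on the dispersion, which equals $1/2$ at $r=0$ and is positive exactly when $r<(1-D)/2$. For memoryless side information ($m=1$), the bound is tight for every $r$ as $D\to0$. Moreover, for each $r>1/2$ and all sufficiently small $D$, we construct memoryless side information, tailored to $D$, that saves at most $r$ nats and makes the dispersion exactly zero. At every fixed $D$, the threshold $(1-D)/2$ is sharp for large $m$. Above it, zero dispersion is attained. Below it, we find the exact exponent in $m$ of the smallest dispersion. Memoryless additive noise can make the dispersion arbitrarily small at low distortion, but never zero at a positive rate.
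\end{abstract}

\section{Introduction}
When an encoder and a decoder share side information, the rate they need at long blocklengths is the conditional rate-distortion function \cite{Berger,Gray}. At a finite blocklength and a fixed probability of excess distortion there is a correction, whose size is set by the \emph{dispersion}. Side information cannot increase the first-order rate. Its effect on the dispersion is less clear.

Le, Tan and Motani \cite[Theorem 2]{LTM} found a case in which it has no effect. If the source $X$ is Gaussian and $S=X+Z$ with independent Gaussian noise $Z$, then the dispersion is $1/2$ for every noise variance that leaves a positive rate. Prompted by Scarlett's result for dirty paper coding \cite{Scarlett}, they asked in their third remark on that theorem whether the invariance extends beyond Gaussian side information.

If the source is the side information plus an independent Gaussian variable, the answer is yes, since both terminals can subtract the side information. We keep the Gaussian source fixed and vary the channel that produces the side information. The dispersion can then be lowered, even to zero, but only together with a definite drop in the first-order rate. This paper quantifies that tradeoff.

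\subsection{Related Works}
The dispersion of lossy compression was found by Ingber and Kochman \cite{IK} and by Kostina and Verd\'u \cite{KV}. It is noted in \cite{IK} that it vanishes for a source that maximizes the rate-distortion function over its alphabet. A one-shot converse with side information appears in \cite{KVconv}, and the lossless conditional problem is treated in \cite{GK}. At low distortion the Shannon lower bound becomes tight \cite{LZ}, and Kostina \cite{Kostina} showed that the varentropy governs the second-order term for sufficiently smooth densities. Lemma~\ref{lem:highres} below is a conditional version of these two facts.

More recent work covers Gaussian sources with memory \cite{TK}, the third-order term for finite alphabets \cite{Tan}, and side information at the decoder only. For the last problem, see \cite{Zhou} for finite alphabets, and the Gaussian result of Xu and Zhou restated in \cite[Lemma 66]{Cao}. These works evaluate the limits for a given joint distribution. We know of no earlier result that minimizes the lossy dispersion of a fixed source over side-information channels.

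The closest antecedent of our constructions is a lemma of Chor and Goldreich \cite{CG}: a distribution whose atoms are at most $1/N$ is a mixture of uniform, or \emph{flat}, distributions on $N$ points. We prove lossy counterparts for the Gaussian distribution. The new difficulty is that points at every distance interact through the distortion measure, while both flatness and the Gaussian marginal must hold exactly. We use the standard description of side information as a mixture of posteriors (see, e.g., \cite{KG}).

\subsection{Main Contributions}
Throughout, the source has unit variance, $0<D<1$, the conditional rate is positive, and $r$ is the first-order saving in nats per sample.
\begin{itemize}
\item For all side information that is memoryless across blocks of $m$ samples, we bound the dispersion below by an explicit function of $m$ and $r/(1-D)$. Zero dispersion requires $r\ge(1-D)/2$.
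\item For $m=1$, we show that this bound gives the exact tradeoff as $D\to0$. For small $D$, we construct side information with exactly zero dispersion and a saving arbitrarily close to half a nat.
\item For each fixed $D$ and large $m$, we attain zero dispersion at every $r>(1-D)/2$ that leaves a positive rate. For $r<(1-D)/2$, the smallest dispersion is $\exp\{-mE(r)+o(m)\}$, where $E(r)=-r-\frac12\log(1-2r)$.
\item We show that the invariance in \cite{LTM} already fails for additive uniform noise at low distortion, but that no memoryless additive noise gives zero dispersion.
\end{itemize}
The zero-dispersion channels depend on $D$ and have general output alphabets.

\subsection{Paper Outline}
Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:bounds} gives the lower bound and a sufficient condition for zero dispersion. Sections~\ref{sec:scalar} and~\ref{sec:block} treat memoryless and block-memoryless side information, and Section~\ref{sec:concl} concludes. The longer proofs are in Section~\ref{sec:app}.

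\section{Problem formulation and definitions}\label{sec:problem}
Logarithms are natural. We write $\phi$ and $Q$ for the standard normal density and tail function, $|x|$ for the Euclidean norm of a vector, and $|\mu|$ for the mass of a nonnegative measure. Let $X\sim\gamma\triangleq\mathcal N(0,I_m)$. The side information $S$ takes values in a Polish space and has an arbitrary joint law with $X$. The pairs $(X_i,S_i)$, $1\le i\le n$, are independent copies of $(X,S)$. The source therefore consists of $nm$ independent standard normal samples, whatever the value of $m$.

\begin{definition}
A code of size $M$ maps $(X^n,S^n)$ to one of $M$ messages, and maps the message and $S^n$ to a reproduction $Y^n$. Let $M^*(n,D,\epsilon)$ be the least size of a code with $\Pr[\sum_i|X_i-Y_i|^2>nmD]\le\epsilon$.
\end{definition}

\begin{definition}
For $0<D<1$ let $R(D)=\frac12\log\frac1D$. The conditional rate and the \emph{saving}, both per sample, are
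\begin{equation}
R_S(D)\triangleq\frac1m\inf_{\E|X-Y|^2\le mD}I(X;Y|S),\qquad r_S(D)\triangleq R(D)-R_S(D)\ge0 .
\end{equation}
\end{definition}

Given $\lambda>0$, put $k(z)=e^{-\lambda|z|^2}$ and $\mu*k(y)=\int k(x-y)\,\mu(dx)$.

\begin{definition}
Let $\lambda>0$, let $(q_s)$ be a probability kernel into $\R^m$, and set $g(x,s)=-\log q_s*k(x)\ge0$. We call $(\lambda,q)$ \emph{optimal at $D$} if, for almost every $s$,
\begin{equation}\label{eq:kkt}
\E\big[e^{g(X,s)}k(X-y)\,\big|\,S=s\big]\le1\quad\text{for all }y\in\R^m,
\end{equation}
and the test channel $W(dy|x,s)=e^{g(x,s)}k(x-y)\,q_s(dy)$ gives $\E|X-Y|^2=mD$. The conditional $D$-tilted information and the dispersion per sample are then
\begin{equation}
j\triangleq g(X,S)-\lambda mD,\qquad V_S(D)\triangleq\frac1m\var(j).
\end{equation}
\end{definition}

The next two lemmas are standard in substance \cite{Csiszar,KV,KVconv,LTM}. Since our alphabets are general, we prove them in Section~\ref{app:basic}.

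\begin{lemma}\label{lem:kkt}
If $R_S(D)>0$, an optimal $(\lambda,q)$ exists. Every optimal $(\lambda,q)$ satisfies
\begin{align}
mR_S(D')&\ge\E g-\lambda mD'\quad\text{for all }D'>0,\text{ with equality at }D'=D,\label{eq:support}\\
\E\,e^{g-|X|^2/2}&\le(1+2\lambda)^{m/2}.\label{eq:tail}
\end{align}
In particular, $\E j=mR_S(D)$ and $j$ has moments of all orders.
\end{lemma}

\begin{lemma}\label{lem:oper}
If $R_S(D)>0$, then for every $\epsilon\in(0,1)$, as $n\to\infty$,
\begin{equation}
\log M^*(n,D,\epsilon)=nmR_S(D)+\sqrt{nmV_S(D)}\,Q^{-1}(\epsilon)+o(\sqrt n).
\end{equation}
\end{lemma}

Thus $V_S(D)$ is the operational dispersion and does not depend on the choice of $(\lambda,q)$. Our object of study is the following.

\begin{definition}
For $0\le r<R(D)$, let $V_m^*(D,r)$ be the infimum of $V_S(D)$ over all $S$ with $r_S(D)\le r$.
\end{definition}

\section{Non-Asymptotic Bounds}\label{sec:bounds}
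The results of this section hold for every $m$ and $D$. Let $\Gamma=|X|^2/2$, which has mean and variance $m/2$. For $0<t<1/2$ define
\begin{equation}\label{eq:v}
v_m(t)\triangleq\frac1m\var\big(\min\{\Gamma,\tau\}\big),\qquad\text{where }\tau>0\text{ solves }\E(\Gamma-\tau)^+=mt .
\end{equation}
Set $v_m(0)=1/2$ and $v_m(t)=0$ for $t\ge1/2$, corresponding to $\tau=\infty$ and $\tau=0$. The function $v_m$ is continuous and nonincreasing, and it is positive on $[0,1/2)$.

\begin{theorem}[Converse]\label{thm:lower}
For every $m\ge1$, every $D\in(0,1)$ and every $S$ with $R_S(D)>0$,
\begin{equation}
V_S(D)\ge v_m\!\left(\frac{r_S(D)}{1-D}\right).
\end{equation}
In particular, $V_S(D)=0$ implies $r_S(D)\ge(1-D)/2$.
\end{theorem}

\begin{proof}
Let $u(x)=\E[j|X=x]-\E j$. Then $\E u(X)=0$ and $\E u(X)^2\le mV_S(D)$. Averaging \eqref{eq:kkt} over $S$ and applying Jensen's inequality given $X$, we get
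\[
\int\exp\big\{u(x)+mR_S(D)+\lambda(mD-|x-y|^2)\big\}\,\gamma(dx)\le1 .
\]
Apply the Donsker--Varadhan inequality with the measure $\mathcal N(y,DI_m)$. Under this measure the term containing $\lambda$ has mean zero, and the divergence from $\gamma$ is $mR(D)+|y|^2/2-m(1-D)/2$. Hence, with $G\sim\gamma$,
\begin{equation}\label{eq:key}
\E\,u(y+\sqrt D\,G)\le mr_S(D)+\frac{|y|^2-m(1-D)}2\qquad\text{for all }y .
\end{equation}
The right side is even in $y$, so \eqref{eq:key} also holds for the even part $u_0$ of $u$. Put $t=r_S(D)/(1-D)$ and
\[
U(x)=\frac{\E\,u_0(\sqrt{1-D}\,x+\sqrt D\,G)}{1-D}+\frac m2-mt .
\]
Then $U(X)\le\Gamma$ and $\E U(X)=m/2-mt$. By Mehler's formula, the averaging in the numerator multiplies Hermite polynomials of degree $i$ by $(1-D)^{i/2}$. Since $u_0$ is even and centered, only degrees $i\ge2$ occur. Therefore
\[
\var\,U(X)\le\E u_0(X)^2\le mV_S(D).
\]
If $t=0$, then $U(X)=\Gamma$ and we are done. If $t\ge1/2$, there is nothing to prove. Otherwise take $\tau$ from \eqref{eq:v}. The variables $U(X)$ and $\min\{\Gamma,\tau\}$ have equal means, and $U(X)\le\Gamma$ gives $|U(X)-\tau|\ge|\min\{\Gamma,\tau\}-\tau|$. Thus $\var\,U(X)\ge mv_m(t)$.
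\end{proof}

Our zero-dispersion examples are built from the following objects.

\begin{definition}
Fix $\lambda>0$. A \emph{flat pair of size $T$} is a pair $(\mu,\nu)$ of nonnegative measures on $\R^m$, each of mass $T$, such that $\mu*k\le1$ everywhere and $\nu*k=1$ on $\supp\mu$. Its distortion is
\[
d(\mu,\nu)\triangleq\frac1T\iint|x-y|^2k(x-y)\,\mu(dx)\,\nu(dy).
\]
\end{definition}
Since $\int\mu*k\,d\nu=\int\nu*k\,d\mu=T$, a flat pair also has $\mu*k=1$ on $\supp\nu$. Rigid motions preserve flat pairs and their distortion.

\begin{lemma}[Achievability]\label{lem:flat}
Suppose that a random flat pair of fixed size $T$ satisfies $\E\mu=T\gamma$ and $\E\,d(\mu,\nu)=mD$. Then some $S$ has $R_S(D)=\frac1m\log T-\lambda D$ and $V_S(D)=0$.
\end{lemma}
\begin{proof}
Let $S=(\mu,\nu)$, and draw $X$ from $\mu/T$ given $S$. Then $X\sim\gamma$. With $q_S=\nu/T$ we have $g=\log T$ almost surely. Condition \eqref{eq:kkt} reads $\mu*k\le1$, and the test channel has distortion $\E\,d(\mu,\nu)$. So $(\lambda,q)$ is optimal at $D$, and Lemma~\ref{lem:kkt} applies.
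\end{proof}

\section{Gaussian source with memoryless side information}\label{sec:scalar}
In this section $m=1$, as in the Gaussian model of \cite{LTM}.

\begin{theorem}\label{thm:scalar}
The following hold for memoryless side information.
\begin{enumerate}
\item For every $r\ge0$, $\ \lim_{D\downarrow0}V_1^*(D,r)=v_1(r)$.
\item For every $r>1/2$ there is $D_0>0$ such that, for each $D\in(0,D_0)$, some $S$ depending on $D$ satisfies
\[
R_S(D)>0,\qquad r_S(D)\le r,\qquad V_S(D)=0 .
\]
\end{enumerate}
\end{theorem}

The two parts are proved in Sections~\ref{app:highres} and~\ref{app:scalar}.

\begin{example}
Writing $\tau=a^2/2$ with $a\ge0$, the optimal curve is
\begin{equation}
r=a\phi(a)+(1-a^2)Q(a),\qquad
v_1(r)=\frac34-\frac{(a^3+3a)\phi(a)+(3-a^4)Q(a)}2-\Big(\frac12-r\Big)^2 .
\end{equation}
At low distortion, a saving of about $0.04$ nats can bring the dispersion down to about $0.31$ ($a=2$). A saving of about $0.24$ nats can bring it down to about $0.04$ ($a=1$). Gaussian side information with the same savings leaves it at $1/2$.
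\end{example}

\subsection{Remarks concerning Theorem \ref{thm:scalar}}
\begin{enumerate}
\item By Theorems~\ref{thm:lower} and~\ref{thm:scalar}, the infimum of the savings compatible with zero dispersion tends to exactly half a nat as $D\to0$. The rate itself tends to infinity.
\item The channels used for part 1) supply about $(x^2/2-\tau)^+$ nats about a sample $x$. They help only with the samples that are expensive to describe.
\item Additive noise is enough to break the invariance in \cite{LTM}, but not to reach zero. This is the content of the next proposition, proved in Section~\ref{app:highres}.
\end{enumerate}

\begin{proposition}\label{prop:add}
Let $m=1$ and $S=X+Z$, with $Z$ independent of $X$. If $Z$ is uniform on $[-w,w]$, then $\lim_{w\downarrow0}\lim_{D\downarrow0}V_S(D)=0$. For every law of $Z$ and every $D$ with $R_S(D)>0$, we have $V_S(D)>0$.
\end{proposition}

\section{Gaussian source with block-memoryless side information}\label{sec:block}
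We now fix the distortion level and let $m$ be large.

\begin{theorem}\label{thm:block}
Fix $D\in(0,1)$.
\begin{enumerate}
\item If $0\le r<(1-D)/2$, then $V_m^*(D,r)>0$ for every $m$, and
\begin{equation}
\lim_{m\to\infty}-\frac1m\log V_m^*(D,r)=E(r)\triangleq-r-\frac12\log(1-2r).
\end{equation}
\item If $(1-D)/2<r<R(D)$, then for all sufficiently large $m$ some $S$ satisfies $r_S(D)=r$ and $V_S(D)=0$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:block}.

\subsection{Remarks concerning Theorem \ref{thm:block}}
\begin{enumerate}
\item The transition is discontinuous. The exponent $E(r)$ stays bounded as $r\uparrow(1-D)/2$, yet the dispersion can vanish just beyond that point.
\item The supremum of the conditional rates compatible with zero dispersion, over all $m$, is $R(D)-(1-D)/2$. This is the exponent of $\Pr[|X|^2\le mD]$, the probability of the most likely distortion ball. It plays the part that min-entropy plays in \cite{CG}.
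\item Two kinds of posterior appear in the construction. One is uniform on a sphere and is reproduced with distortion above $D$ per sample. The other lives on a sparse finite set and is reproduced almost perfectly. They are tuned to have the same tilted information.
\end{enumerate}

\section{Conclusion}\label{sec:concl}
Shared side information can remove the dispersion of a Gaussian source while leaving a positive rate. Block-memoryless side information must save at least $(1-D)/2$ nats per sample to do so. This threshold is sharp for long blocks at every $D$, and for memoryless side information as $D\to0$. We have not determined $V_1^*(D,r)$ in general at fixed $D$, nor what happens at $r=(1-D)/2$ exactly.

\section{Appendix}\label{sec:app}

\subsection{Proofs of Lemmas \ref{lem:kkt} and \ref{lem:oper}}\label{app:basic}

\begin{proof}[Proof of Lemma \ref{lem:kkt}]
Integrating \eqref{eq:kkt} against $\gamma(dy)$ gives \eqref{eq:tail}, since $\gamma*k(x)\ge(1+2\lambda)^{-m/2}e^{-|x|^2/2}$. For any test channel, $I(X;Y|S)=\KL(P_{XYS}\|P_{X|S}P_{YS})$. The Donsker--Varadhan inequality and \eqref{eq:kkt} therefore give $I(X;Y|S)\ge\E g-\lambda\E|X-Y|^2$. For the channel $W$ we have $I(X;Y|S)\le\E\log(dW/dq_S)=\E g-\lambda mD$. This proves \eqref{eq:support}.

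We turn to existence. The laws of $(X,S,Y)$ with the given $(X,S)$-marginal and $\E|X-Y|^2\le mD$ form a weakly compact set. On this set $P_{X|S}P_{YS}$ depends continuously on the law, because $P_S$ is fixed and bounded measurable functions of $s$ can be approximated in $L^1(P_S)$ by continuous ones. So $I(X;Y|S)$ is lower semicontinuous and has a minimizer $W^*$. Let $q$ be its output kernel.

Let $-\lambda$ be a subgradient of the convex function $R_S$ at $D$. We have $\lambda>0$ because $R_S(D)>0=R_S(1)$. Hence $W^*$ has distortion exactly $mD$ and minimizes $I(X;Y|S)+\lambda\E|X-Y|^2$. Equivalently, $(W^*,q)$ minimizes $\E\,\KL(W'\|q'_S)+\lambda\E|X-Y|^2$ over all channels $W'$ and kernels $q'$. By the Gibbs variational principle, $W^*=W$ and $q$ minimizes $-\E\log q'_S*k(X)$. Replace $q_s$ by $(1-t)q_s+t\delta_y$ on an arbitrary measurable set of $s$, and let $t\downarrow0$. Monotone convergence gives the inequality in \eqref{eq:kkt} for each fixed $y$ and almost every $s$. Fatou's lemma extends it from rational $y$ to all $y$.
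\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:oper}]
Let $J_n$ be the sum of the $n$ tilted informations.

\emph{Achievability.} We estimate the probability of a distortion ball by tilting, as in \cite{DK,KV}. Let $d_i=|X_i-Y_i|^2$ under $W$. Since $W(d_i>t|x,s)\le e^{g(x,s)-\lambda t}$, the variable $d_i$ has all moments. Also $\E\,\var(d_i|X_i,S_i)>0$, for otherwise $W(\cdot|x,s)=q_s$ and $R_S(D)=0$.

By the strong law and Lyapunov's theorem, the conditional law of $n^{-1/2}\sum_i(d_i-\E[d_i|X_i,S_i])$ given $(X^n,S^n)$ converges almost surely to a nondegenerate normal law. The sequence $n^{-1/2}\sum_i(\E[d_i|X_i,S_i]-mD)$ is tight. Hence, for fixed $\eta>0$, the probability
\[
p_n=\Pr\Big[nmD-\eta\sqrt n\le\sum_id_i\le nmD\,\Big|\,X^n,S^n\Big]
\]
is such that $\log p_n$ is bounded in probability. A word drawn from $\prod_iq_{S_i}$ meets the distortion constraint with probability at least $p_ne^{-J_n-\lambda\eta\sqrt n}$. With $M$ independent words, as in \cite[Lemma 2]{LTM}, the excess-distortion probability is at most $\Pr[J_n>\log M-2\lambda\eta\sqrt n]+o(1)$.

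\emph{Converse} \cite{KVconv}. By \eqref{eq:kkt}, each codeword $y(S^n)$ satisfies $\E\exp\{J_n+\lambda(nmD-|X^n-y(S^n)|^2)\}\le1$. Summing over the codewords gives $\epsilon\ge\Pr[J_n\ge\log M+t]-e^{-t}$. Take $t=n^{1/4}$.

The central limit theorem for $J_n$, followed by $\eta\downarrow0$, completes the proof. If $V_S(D)=0$, then $J_n$ is constant and the same two bounds apply.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:scalar}, part 1), and Proposition \ref{prop:add}}\label{app:highres}

\begin{lemma}\label{lem:highres}
Let $m=1$. Suppose that $X$ has a density $f_s$ given $S=s$, with $\E\log^2f_S(X)<\infty$. Then $r_S(D)\to I(X;S)$ and $V_S(D)\to\var(\log f_S(X))$ as $D\downarrow0$.
\end{lemma}
\begin{proof}
The Shannon lower bound gives $R_S(D)\ge h(X|S)-\frac12\log(2\pi eD)\to\infty$. By \eqref{eq:support} with $D'=1$, also $\lambda\to\infty$. Let $\bar k=\sqrt{\lambda/\pi}\,k$, which is a probability density, and define
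\[
\Lambda=\log\frac{f_S(X)}{q_S*\bar k(X)}=g+\log f_S(X)-\frac12\log\frac\lambda\pi,\qquad
\varrho=\frac{f_S*\bar k(X)}{f_S(X)} .
\]
Clearly $\E e^{-\Lambda}\le1$. Integrating \eqref{eq:kkt} against $f_s(y)\,dy$ gives $\E[\varrho e^{\Lambda}]\le1$. By Lebesgue differentiation, $\varrho\to1$ almost surely. Fatou's lemma now yields
\[
\E\Big[\sqrt\varrho\,\big(\cosh(\Lambda+\tfrac12\log\varrho)-1\big)\Big]\le1-\E\sqrt\varrho\to0 ,
\]
so $\Lambda\to0$ in probability.

The lower tail of $\Lambda$ is uniformly exponential. By \eqref{eq:tail}, so is the upper tail of $\Lambda-X^2/2-\log f_S(X)$. Thus $\Lambda^2$ is uniformly integrable and $\Lambda\to0$ in $L^2$. This gives the limit of $V_S(D)$. It also gives
\[
R_S(D)=h(X|S)+\tfrac12\log(\lambda/\pi)-\lambda D+o(1)\le h(X|S)-\tfrac12\log(2\pi eD)+o(1),
\]
which matches the Shannon lower bound.
\end{proof}

\subsubsection{Achievability proof of part 1)}
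For $r=0$ take $S$ constant. For $r>0$, let $\tau$ correspond to $t=r$ in \eqref{eq:v}, with $\tau=0$ if $r\ge1/2$. Put $\Delta(x)=\min\{(x^2/2-\tau)^+,b\}$ with $b>0$, so that $\E\Delta(X)<r$. With $U$ uniform on $[0,1]$ and independent of $X$, let
\[
S=\big(KX+Ue^{-\Delta(X)}\big)\bmod1 .
\]
The density of $S$ is $\pi_K(s)=\int\phi(x)e^{\Delta(x)}1\{(s-Kx)\bmod1\le e^{-\Delta(x)}\}\,dx$. Split the integral into intervals of length $1/K$. Since $\Delta$ is bounded and uniformly continuous, $\pi_K\to1$ uniformly as $K\to\infty$. Moreover, $f_S(X)=\phi(X)e^{\Delta(X)}/\pi_K(S)$. Hence $I(X;S)\to\E\Delta(X)$ and $\var(\log f_S(X))\to\var(\Gamma-\Delta(X))$. By Lemma~\ref{lem:highres},
\[
\limsup_{D\downarrow0}V_1^*(D,r)\le\var(\Gamma-\Delta(X)).
\]
The right side tends to $v_1(r)$ as $b\to\infty$.

\subsubsection{Converse proof of part 1)}
Theorem~\ref{thm:lower} gives $V_1^*(D,r)\ge v_1(r/(1-D))$, and $v_1$ is continuous.\hfill$\square$

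\subsubsection{Proof of Proposition \ref{prop:add}}
For uniform noise, $f_s$ is proportional to $\phi$ on $[s-w,s+w]$. Thus $|\log(2wf_S(X))|\le2w(|S|+w)$, and Lemma~\ref{lem:highres} gives the first claim.

For the second, suppose that $R_S(D)>0$ and $V_S(D)=0$. Then $g=\log T$ almost surely, for some $T>1$. The law $p_s$ of $Z$ given $S=s$ is proportional to $e^{sz-z^2/2}P_Z(dz)$, so its support $A$ does not depend on $s$. For almost every $s$ we have $q_s*k=1/T$ on $s-A$. Since $q_s*k$ vanishes at infinity, $A$ is compact. Because $S$ has a positive density, \eqref{eq:kkt} gives $p_s*k\le1/T$ for Lebesgue-almost every $s$. But $p_s\to\delta_{\max A}$ as $s\to\infty$, so $p_s*k(\max A)\to1$. This is a contradiction.\hfill$\square$

\subsection{Tools for constructing flat pairs}\label{app:tools}
For a nonempty compact $A\subset\R^m$, define the fractional covering number
\begin{equation}\label{eq:C}
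C(A)\triangleq\max\{|\mu|:\supp\mu\subset A,\ \mu*k\le1\text{ on }\R^m\}=\min\{|\nu|:\nu*k\ge1\text{ on }A\}.
\end{equation}
The equality is the minimax theorem for the continuous kernel $k$ on $A\times\operatorname{conv}A$. We may restrict $y$ to $\operatorname{conv}A$ because projecting an outside point onto that set strictly increases $k(x-y)$ for all $x\in A$.

Call optimizers $(\mu,\nu)$ of \eqref{eq:C} an \emph{extremal pair} for $A$. By complementary slackness, an extremal pair is flat of size $C(A)$, and $\supp\nu\subset\operatorname{conv}A$. Atoms of $\mu$ have mass at most $1$, and adding a point to $A$ raises $C(A)$ by at most $1$. Also, $1/C(A)$ is the minimum of $\max_yp*k(y)$ over probability measures $p$ on $A$. Since $k$ is Lipschitz, $C$ is continuous in the Hausdorff metric.

The next lemma reduces exact decomposition to the construction of one pair at a time.

\begin{lemma}\label{lem:mix}
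Let $\mathsf M$ be a measure of mass $T$. Suppose that for every bounded continuous $u$ and every $\eta>0$ there is a flat pair of size $T$ and distortion at most $d_0$ with
\begin{equation}\label{eq:test}
\int u\,d\mu\le\int u\,d\mathsf M+\eta T .
\end{equation}
Then $\mathsf M=\E\mu$ for a random flat pair of size $T$ and distortion at most $d_0$. If $\mathsf M$ is rotation invariant, it suffices to consider radial $u$.
\end{lemma}
\begin{proof}
By the Hahn--Banach theorem, there are finitely valued random pairs $(\mu_i,\nu_i)$ of the stated kind with $\E\mu_i\to\mathsf M$ weakly. The means are tight, so the laws of the $\mu_i$ are tight. If $\mu$ ranges over a tight family, then $\mu*k<1$ outside a fixed ball, and this ball contains $\supp\nu$. Hence the laws of the pairs are tight.

The quantities $\mu*k(y)$, $\int|\nu*k-1|\,d\mu$ and $d(\mu,\nu)$ are weakly continuous, so the pairs of the stated kind form a closed set. Any subsequential limit in law is therefore as required. For the last claim, apply the hypothesis to the rotational average of $u$. Some rotation of the resulting pair satisfies \eqref{eq:test}.
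\end{proof}

To verify \eqref{eq:test} we use the quantile function $\kappa(t)=\inf\{a:\mathsf M(u\le a)>t\}$, $0\le t<T$. It is nondecreasing, and
\[
\int_0^T\kappa(t)\,dt=\int u\,d\mathsf M,\qquad \mathsf M(u\le\kappa(t))\ge t,\qquad \mathsf M(u\le\kappa(t)+\eta)>t .
\]
Consequently, a measure $\mu=\sum_iw_i\delta_{x_i}$ of mass $T$ satisfies \eqref{eq:test} if
\begin{equation}\label{eq:dom}
u(x_i)\le\kappa(w_1+\dots+w_{i-1})+\eta\qquad\text{whenever }w_i>0 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:scalar}, part 2)}\label{app:scalar}
We rescale so that $k(z)=e^{-z^2/2}$ and the source is $\mathcal N(0,\sigma^2)$ with $\sigma$ large. Lemma~\ref{lem:wide} will represent most of the source approximately. Lemma~\ref{lem:thin} will represent the remainder exactly.

We begin with some facts about any flat pair on the line. Each $y\in\supp\nu$ maximizes $\mu*k$, so the probability measure $k(x-y)\mu(dx)$ satisfies
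\begin{equation}\label{eq:second}
\int(x-y)^2k(x-y)\,\mu(dx)=1+(\mu*k)''(y)\le1 .
\end{equation}
Thus every point of $\supp\nu$ is within distance $1$ of $\supp\mu$. Since $\nu*k=1$ on $\supp\mu$ and $\mu*k\le1$, both $\mu$ and $\nu$ give mass at most $e^2$ to every unit interval.

\begin{lemma}\label{lem:wide}
Let $B$ be a finite union of nondegenerate compact intervals, of total length $\sqrt{2\pi}\,\alpha$. For large $\sigma$ there is a flat pair of size $T=\alpha\sigma$ with $\supp\mu\subset t_\sigma B$, where $t_\sigma/\sigma\to1$. As $\sigma\to\infty$, its distortion tends to $1$, and the image of $\mu/T$ under $x\mapsto x/\sigma$ tends weakly to the uniform law on $B$.
\end{lemma}
\begin{proof}
Let $I$ be an interval of length $\ell$. Integrating $\mu*k\le1$ over the $\sqrt\ell$-neighborhood of $I$ gives $\mu(I)\le(1+o(1))\ell/\sqrt{2\pi}$ as $\ell\to\infty$. On the other hand, Lebesgue measure on $A$ divided by $\sqrt{2\pi}$ is feasible in \eqref{eq:C}. So $C(tB)=(1+o(1))\alpha t$, and by continuity $C(t_\sigma B)=T$ for some $t_\sigma\sim\sigma$. Take an extremal pair for $t_\sigma B$. Every weak limit of the rescaled $\mu/T$ is a probability measure on $B$ with density at most $1/(\sqrt{2\pi}\alpha)$, and so is uniform.

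Let $\psi=1-\mu*k\ge0$. Its integral over the $\sqrt\sigma$-neighborhood of $t_\sigma B$ is $o(\sigma)$, and $|\psi'''|$ is bounded by an absolute constant. At $y\in\supp\nu$ we have $\psi(y)=\psi'(y)=0$. So if $\psi''(y)>\eta$, then $\int_{y-1}^{y+1}\psi\ge c(\eta)>0$. The bound for $\nu$ on unit intervals now gives $\nu(\psi''>\eta)=o(\sigma)$ for each $\eta>0$. By \eqref{eq:second}, $0\le\psi''\le1$ on $\supp\nu$, and $d(\mu,\nu)=1-T^{-1}\int\psi''\,d\nu\to1$.
\end{proof}

\begin{lemma}\label{lem:thin}
There are absolute constants $\beta,K>0$ with the following property. Let $b>0$, and let $T$ be sufficiently large in terms of $b$. Let $\mathsf M$ have mass $T$ and a density that is at most $\beta$ everywhere and at least $b$ on an interval of length $KT$. Then $\mathsf M=\E\mu$ for a random flat pair of size $T$ and distortion at most $1/2$.
\end{lemma}
\begin{proof}
We use well-separated single points to satisfy \eqref{eq:dom}, and twenty two-point clusters to adjust the size to exactly $T$.

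\emph{Step 1: isolated clusters.} The unique extremal pair for $\{0\}$ is $(\delta_0,\delta_0)$. For $\{-a,a\}$ with $0.2\le a\le0.8$, it is
\[
\mu=\tfrac12e^{a^2/2}(\delta_{-a}+\delta_a),\qquad\nu=e^{a^2/2}\delta_0 .
\]
Indeed, $\mu*k(y)=e^{-y^2/2}\cosh(ay)\le1$, with equality only at $y=0$. This proves optimality and forces $\nu$. The condition $(\mu*k)'(0)=0$ then forces $\mu$.

Now let $B$ be one of these clusters, and let $A\supset B$ be a finite set whose other points are at distance at least $\ell$ from $B$. We claim that for any extremal pair for $A$, as $\ell\to\infty$, the weights of $\mu$ on $B$ tend to their isolated values, and $\nu*k$ tends to its isolated value in $C^2[-2,2]$. The convergence is uniform in $B$ and $A$.

To see this, take any sequence of such sets with $\ell\to\infty$. Pass to a subsequence along which $B$, $\mu|_B$ and $\nu|_{[-2,2]}$ converge. By the facts following \eqref{eq:second}, the remaining parts of $\mu$ and $\nu$ are at distance at least $\ell-1$ from $B$, and their convolutions with $k$ tend to zero in $C^2[-2,2]$. The limits are therefore feasible in \eqref{eq:C} for the limiting cluster and satisfy complementary slackness. Uniqueness proves the claim.

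\emph{Step 2: dependence on the cluster widths.} Consider sets
\[
A(a,a')=\{x_1,\dots,x_N\}\cup\{c_l-a,\ c_l+a':1\le l\le20\},\qquad a,a'\in[0.2,0.8],
\]
whose $N+20$ clusters are at mutual distances at least $\ell$. Put $H_N(a,a')=C(A(a,a'))$. We claim that a large absolute constant $\ell$ ensures the following:
\begin{itemize}
\item[(a)] every extremal $\mu$ has $\mu(\{x_i\})\ge3/4$ for all $i$;
\item[(b)] every extremal pair has distortion at most $1/4+40/H_N(a,a')$;
\item[(c)] the difference quotients of $H_N$ in each variable lie in $[3/2,12]$.
\end{itemize}
Statement (a) is immediate from Step 1. For (b), note that $\int(x-y)^2k(x-y)\nu(dy)=(\nu*k)''(x)+\nu*k(x)$. By Step 1, this is at most $1/4$ at each $x_i$ and at most $1$ at the other $40$ points.

For (c), let $\mathcal L(\mu,\nu)=|\mu|+|\nu|-\int\nu*k\,d\mu$. Take extremal pairs $(\mu,\nu)$ and $(\tilde\mu,\tilde\nu)$ for $A(a,a')$ and $A(a,\tilde a')$. Let $\mu'$ be $\mu$ with each atom at $c_l+a'$ moved to $c_l+\tilde a'$. Feasibility gives $H_N(a,a')\le\mathcal L(\mu,\tilde\nu)$ and $\mathcal L(\mu',\tilde\nu)\le H_N(a,\tilde a')$. Hence
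\[
H_N(a,\tilde a')-H_N(a,a')\ge\sum_{l=1}^{20}\mu(\{c_l+a'\})\big[\tilde\nu*k(c_l+a')-\tilde\nu*k(c_l+\tilde a')\big].
\]
Exchanging the two sets gives the corresponding upper bound. Put $\bar a=(a+a')/2$. By Step 1, when $\ell$ is large and $\tilde a'-a'>0$ is small, both bounds divided by $\tilde a'-a'$ are uniformly close to $10\,\bar a\,e^{\bar a^2/2}\in[2,11.1]$. Summing small increments proves (c) for $a'$. The argument for $a$ is symmetric.

\emph{Step 3: choice of the points.} Fix this $\ell$, and let $\beta=1/(4\ell)$ and $K=3(2\ell+2)$. Given $u$ and $\eta$ as in Lemma~\ref{lem:mix}, choose $x_1,\dots,x_{\lfloor2T\rfloor}$ successively, at mutual distances at least $\ell$, with
\begin{equation}\label{eq:greedy}
u(x_i)\le\kappa\big((i-1)/2\big)+\eta .
\end{equation}
This is possible because the set defined by \eqref{eq:greedy} has $\mathsf M$-mass greater than $(i-1)/2$, while the earlier points exclude mass at most $2\ell\beta(i-1)=(i-1)/2$.

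Call $x$ \emph{bad} if $u(x)>\kappa(T-40)$. The bad points have $\mathsf M$-mass at most $40$, so those in the given interval have Lebesgue measure at most $40/b$. That interval contains at least $3T-1$ disjoint half-open cells of length $2\ell+2$, and at most $2T$ of them contain some $x_i$. For large $T$ we can therefore find $20$ cells that contain no $x_i$ and in which the bad points have total measure below $10^{-3}$. Let $c_1,\dots,c_{20}$ be their centers.

\emph{Step 4: exact size.} We have $H_0\le40<T$, and $H_{\lfloor2T\rfloor}>T$ by (a). Let $N$ be the largest index with $H_N(0.3,0.3)\le T$. Then $H_N(0.3,0.3)>T-1$, so (c) gives $H_N(0.7,0.7)>T$. Hence $H_N(a_0,a_0)=T$ for some $a_0\in[0.3,0.7]$.

By (c), for each $a$ with $|a-a_0|\le0.01$ there is a unique $a'=\chi(a)$, within $0.08$ of $a_0$, such that $H_N(a,a')=T$. Moreover, $|a_1-a_2|\le8|\chi(a_1)-\chi(a_2)|$. We finish with a measure argument like that in Steinhaus's theorem on difference sets. The values of $a$ for which some $c_l-a$ or $c_l+\chi(a)$ is bad have measure at most $(1+8)10^{-3}<0.02$. Choose any other $a$ in the range.

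An extremal pair for $A(a,\chi(a))$ has size $T$. By (b), its distortion is at most $1/2$ for large $T$. List $x_1,\dots,x_N$ first and the other $40$ points last. Then \eqref{eq:dom} holds for the $x_i$ by (a) and \eqref{eq:greedy}. It holds for the last points because they are not bad and are preceded by mass at least $T-40$. Lemma~\ref{lem:mix} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scalar}, part 2)]
Fix $\alpha\in(0,1)$ and let $T=\alpha\sigma$. For small $a>0$, let $J=\{\phi\ge a\}$, write $|J|$ for its length, and put $\theta=\int\min\{\phi,a\}\ge a|J|$. As $a\downarrow0$, $\theta\to0$ and $|J|\to\infty$. Take $a$ so small that $\theta\le1-\alpha$ and $|J|\ge\max\{K,3/(2\beta)\}$.

The function $p=(\phi-a)^+/(1-\theta)$ is a continuous probability density supported on $J$, and $p\le1/(\sqrt{2\pi}\alpha)$. Divide the line into cells of length $\sqrt{2\pi}\alpha/N$. Each cell has $p$-mass at most $1/N$. The extreme points of the polytope of probability vectors with entries at most $1/N$ are uniform on $N$ entries \cite{CG}. So the cellwise average of $p$ is a finite mixture of uniform laws on sets $B$, each a union of $N$ cells that meet $J$.

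Choose $B$ according to this mixture and take the pair from Lemma~\ref{lem:wide}. Translate it by $\sigma\omega\xi$, where $\xi$ is independent and has a continuous density supported on $[-1,1]$. Let $p_\sigma$ be the density of the resulting $\E\mu/T$ after rescaling by $1/\sigma$. Convolution with a continuous compactly supported density turns weak convergence into uniform convergence. Hence, for $N$ large, $\omega$ small and all large $\sigma$,
\[
\big|(1-\theta)p_\sigma-(\phi-a)^+\big|\le a/2\quad\text{everywhere},\qquad p_\sigma=0\quad\text{where }\phi<a/2 .
\]
It follows that $f=(\phi-(1-\theta)p_\sigma)/\theta$ is a probability density. It satisfies $f\le3a/(2\theta)\le\beta$, and $f\ge a/(2\theta)$ on $J$. Lemma~\ref{lem:thin} applies to the measure with density $\alpha f(x/\sigma)$, with $b=\alpha a/(2\theta)$ independent of $\sigma$.

Mix the two random pairs with weights $1-\theta$ and $\theta$. The result is a random flat pair of size $T$ with $\E\mu=T\,\mathcal N(0,\sigma^2)$. By Lemmas~\ref{lem:wide} and~\ref{lem:thin} and \eqref{eq:second},
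\[
1-\theta-o(1)\le\E\,d(\mu,\nu)\le1-\theta/2\triangleq d_0 .
\]
Repeat the construction with a smaller $a$, for which the value of $\theta$ is less than a quarter of the first. For large $\sigma$, this second random pair has mean distortion above $d_0$. A mixture of the two has mean distortion exactly $d_0$.

Given a small $D$, take $\sigma^2=d_0/D$. After scaling back to unit variance, Lemma~\ref{lem:flat} gives side information with
\[
V_S(D)=0,\qquad R_S(D)=\log(\alpha\sigma)-\frac{d_0}2>0,\qquad r_S(D)=\frac{d_0-\log d_0}2-\log\alpha .
\]
Since $\alpha\le d_0<1$, the saving is below any given $r>1/2$ once $\alpha$ is close enough to $1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:block}}\label{app:block}
We first give the high-dimensional counterpart of Lemma~\ref{lem:thin}. Let $\mathcal B=\{|x|\le2\sqrt m\}$.

\begin{lemma}\label{lem:sparse}
Fix $\lambda,F,\delta>0$ and let $T=e^{mF}$. For all large $m$, every rotation-invariant measure $\mathsf M$ on $\mathcal B$ with mass $T$ and $\mathsf M*k\le e^{-\delta m}$ equals $\E\mu$ for a random flat pair of size $T$ and distortion at most $1/\lambda$.
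\end{lemma}
\begin{proof}
Fix a bounded continuous radial $u$ and $\eta>0$. The required size of $m$ will depend only on $\lambda,F,\delta$. Define $\ell$ by $\lambda\ell^2=\delta m/2$. Every ball of radius $\ell$ then has $\mathsf M$-mass at most $e^{-\delta m/2}$.

\emph{Step 1: a sparse sequence.} Let $N=\lfloor2T\rfloor$. Pick any $x_1\in\mathcal B$ satisfying \eqref{eq:greedy}. For $2\le i\le N$, draw $x_i$ from $\mathsf M$ conditioned on \eqref{eq:greedy} and on being at distance at least $\ell$ from the earlier points. The conditioning set has mass at least $(i-1)/4$, so the conditional law of $x_i$ is at most $4\mathsf M/(i-1)$.

For fixed $y$, let $\Phi(y)=\sum_ik(x_i-y)1\{|x_i-y|\ge\ell/8\}$. Each term is at most $\zeta=e^{-\delta m/128}$. For $i\ge2$, the $i$-th term has conditional mean at most $4e^{-\delta m}/(i-1)$, and these bounds sum to at most $\zeta$. Using $e^t\le1+2t$ on $[0,1]$, we get $\E e^{\Phi(y)/\zeta}\le e^3$. Thus $\Pr[\Phi(y)>m^2\zeta]\le e^{3-m^2}$.

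A $(1/m)$-net of $\mathcal B$ has $e^{O(m\log m)}$ points, so we may fix an outcome with $\Phi\le m^2\zeta$ on the net. Moving $y$ by $1/m$ within $\mathcal B$ changes each $k(x_i-y)$ by a factor of at most $2$.

Call $A$ \emph{admissible} if $A\subset\{x_1,\dots,x_N,z,z'\}$, where $z,z'\in\mathcal B$ lie within $\ell/3$ of two distinct points of the sequence. For admissible $A$, a ball of radius $\ell/7$ contains at most two points of $A$, and
\begin{equation}\label{eq:far}
\sum_{x\in A}k(x-y)1\{|x-y|\ge\ell/7\}\le\xi\triangleq3m^2\zeta\qquad\text{for all }y\in\mathcal B .
\end{equation}

\emph{Step 2: extremal pairs.} Let $(\mu,\nu)$ be extremal for an admissible $A$. Since the atoms of $\mu$ are at most $1$, \eqref{eq:far} gives
\[
\int|x-y|^2k(x-y)\,\mu(dx)\le\frac2{e\lambda}+16m\xi\le\frac1\lambda\qquad\text{for }y\in\mathcal B .
\]
Hence $d(\mu,\nu)\le1/\lambda$. Call $x^\circ\in A$ \emph{isolated} if its distance from the rest of $A$ is at least $\ell/3$. We claim that such a point satisfies
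\begin{equation}\label{eq:gain}
\mu(\{x^\circ\})\ge C(A)-C(A\setminus\{x^\circ\})\ge3/4 .
\end{equation}
The first inequality holds because the restriction of $\mu$ to $A\setminus\{x^\circ\}$ is feasible.

For the second, let $b=\sqrt{(\log3)/\lambda}$. Each $y\in\supp\nu$ has $1=\mu*k(y)\le\xi+2\max_{x\in\supp\mu}k(x-y)$, so $y$ is within $b$ of $\supp\mu$. The ball of radius $b$ about a point of $\supp\mu$ has $\nu$-mass at most $3$, because $\nu*k=1$ at its center. Within $\mathcal B$, moving one argument of $k(x-y)$ by $b$ changes it by a factor of at most $e^{8\lambda b\sqrt m}$. Put $\xi'=3e^{8\lambda b\sqrt m}\xi$, which tends to $0$.

Let $\nu^\circ$ be the restriction of $\nu$ to the closed ball of radius $b$ about $x^\circ$. If $\nu^\circ\ne0$, then $x^\circ\in\supp\mu$ by isolation. So $|\nu^\circ|\le3$ in either case. By \eqref{eq:far} at $y=x^\circ$,
\[
(\nu-\nu^\circ)*k(x^\circ)\le\xi',\qquad\sum_{x\in A\setminus\{x^\circ\}}\nu^\circ*k(x)\le\xi' .
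\]
The first bound and $\nu*k(x^\circ)\ge1$ give $|\nu^\circ|\ge1-\xi'$. The measure
\[
\nu-\nu^\circ+\sum_{x\in A\setminus\{x^\circ\}}\big(\nu^\circ*k(x)\big)\,\delta_x
\]
is feasible in the minimum in \eqref{eq:C} for $A\setminus\{x^\circ\}$. Its mass is at most $C(A)-1+2\xi'$. This proves \eqref{eq:gain}.

\emph{Step 3: exact size.} Let $A_i=\{x_1,\dots,x_i\}$. By \eqref{eq:gain}, $C(A_N)\ge3N/4>T$. Let $i_0$ be the largest index with $C(A_{i_0})\le T$. Then $i_0\ge C(A_{i_0})>T-1$.

At most one $x_i$ has norm below $\ell/2$, so two of the last three points of $A_{i_0}$ have norm at least $\ell/2$. Start $z$ and $z'$ at these two points. Move each continuously, keeping its norm fixed, until it first reaches distance $\ell/3$ from its start. Throughout, $A=A_{i_0}\cup\{z,z'\}$ is admissible. At the start $C(A)\le T$. At the end both $z$ and $z'$ are isolated, so two applications of \eqref{eq:gain} give $C(A)\ge C(A_{i_0})+3/2>T$. Stop at a position where $C(A)=T$, and take an extremal pair.

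The points $x_1,\dots,x_{i_0-3}$ are isolated, so they satisfy \eqref{eq:dom} by \eqref{eq:greedy} and \eqref{eq:gain}. Since $u$ is radial, the remaining points have $u\le\kappa((i_0-1)/2)+\eta$. They are preceded by mass at least $\frac34(i_0-3)\ge(i_0-1)/2$, so they too satisfy \eqref{eq:dom}. Lemma~\ref{lem:mix} completes the proof.
\end{proof}

For $0\le w<1$, let $\gamma_w$ be $\gamma$ conditioned on $|x|^2\ge mw$.

\begin{lemma}\label{lem:blockmix}
Let $0<\lambda<1/(2D)$, $F>\lambda D$ and $T=e^{mF}$. Suppose that for some $\delta>0$ and all large $m$,
\begin{equation}\label{eq:slack}
T\,\gamma_w*k\le e^{-\delta m}\quad\text{on }\R^m .
\end{equation}
Then there is $D_1>D$ such that, for all large $m$ and every $D'\in[D,D_1]$, some random flat pair of size $T$ has $\E\mu=T\gamma_w$ and $\E\,d(\mu,\nu)=mD'$.
\end{lemma}
\begin{proof}
\emph{Step 1: a spherical pair.} Let $p_\rho$ be uniform on the centered sphere of radius $\rho$ in the hyperplane $\mathcal H=\R^{m-1}\times\{0\}$. The maximum $c(\rho)$ of $p_\rho*k$ is continuous in $\rho$, with $c(0)=1$. It is attained on a centered sphere in $\mathcal H$ of some radius $\rho'\le\rho$. By symmetry, $(p_\rho/c(\rho),\,p_{\rho'}/c(\rho))$ is a flat pair.

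Fix $\eta\in(0,1)$ with $12\lambda\eta<\delta$, and let $\rho_1=(1-\eta)\sqrt m$. Let $X_{\mathcal H}$ be the projection of $X\sim\gamma$ on $\mathcal H$, and put $X'=\rho_1X_{\mathcal H}/|X_{\mathcal H}|\sim p_{\rho_1}$. The event $\{|X-X'|\le2\eta\sqrt m,\ |X|^2\ge mw\}$ is independent of $X'$ and has probability tending to $1$. Therefore
\[
\gamma_w*k(y)\ge\tfrac12e^{-12\lambda\eta m}\,p_{\rho_1}*k(y)\qquad\text{for }|y|\le\sqrt m .
\]
By \eqref{eq:slack}, $c(\rho_1)\le1/T$ for large $m$. So $c(\rho_0)=1/T$ for some $\rho_0\le\rho_1$. Let $(\mu,\nu)$ be the corresponding flat pair of size $T$.

Its distortion is at most $4m$. If $\rho'=0$, then $e^{-\lambda\rho_0^2}=1/T$, and the distortion is $\rho_0^2=mF/\lambda$. If $\rho'>0$, then $\mu*k$ is maximal on a sphere of dimension $m-2$. Its second derivative at a point $y$ of that sphere vanishes along each unit tangent vector $e$, which means that
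\[
\int\langle x-y,e\rangle^2k(x-y)\,\mu(dx)=\frac1{2\lambda}.
\]
In this case the distortion is at least $(m-2)/(2\lambda)$. Fix $D_1,D_2$ with $D<D_1<D_2<\min\{F/\lambda,1/(2\lambda)\}$. In both cases the distortion is at least $mD_2$ for large $m$.

Translating this pair orthogonally to $\mathcal H$ places $\supp\mu$ on a centered sphere of any radius at least $\rho_1$. A uniformly random rotation then makes $\E\mu$ uniform on that sphere. So every rotation-invariant law on $\{|x|\ge\rho_1\}$ equals $\E\mu/T$ for a random rigid motion of the spherical pair.

\emph{Step 2: mixing.} Split $\gamma_w=\gamma_{\rm in}+\gamma_{\rm mid}+\gamma_{\rm out}$ at the radii $\rho_1$ and $2\sqrt m$. The middle part has mass tending to $1$. Fix $\theta\in(0,1]$. Represent $(1-\theta)\gamma_{\rm mid}+\gamma_{\rm out}$ by spherical pairs. Normalized to mass $T$, the remainder $\gamma_{\rm in}+\theta\gamma_{\rm mid}$ satisfies the hypothesis of Lemma~\ref{lem:sparse} with $\delta/2$ in place of $\delta$. Represent it by that lemma. Together these give a random flat pair with $\E\mu=T\gamma_w$.

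For $\theta=1$ the mean distortion is $o(m)$. For a small fixed $\theta$ it is at least $(1-\theta-o(1))mD_2\ge mD_1$. Mixtures of these two random pairs give every intermediate value.
\end{proof}

\subsubsection{Achievability proof of part 2)}
Take $w=0$, $\lambda=(1-D)/(2D)$ and $F=R(D)-r+\lambda D$. Then $\lambda<1/(2D)$ and $F>\lambda D$. Since $\gamma*k\le(1+2\lambda)^{-m/2}=e^{-mR(D)}$, condition \eqref{eq:slack} holds with $\delta=r-(1-D)/2>0$. Lemmas~\ref{lem:blockmix} and~\ref{lem:flat} give $V_S(D)=0$ and $R_S(D)=F-\lambda D=R(D)-r$.

\subsubsection{Achievability proof of part 1)}
For $r=0$ take $S$ constant. Otherwise fix $w\in(1-2r,1)$ and $r'\in((1-w)/2,r)$, and let $F=R(D)-r'+\lambda D$. For large $m$ the density of $\gamma_w$ is at most $2(2\pi)^{-m/2}e^{-mw/2}$, so
\[
T\,\gamma_w*k\le2\exp\Big\{m\Big(F-\frac12\log(2\lambda)-\frac w2\Big)\Big\}.
\]
At $\lambda=1/(2D)$ the coefficient of $m$ is $(1-w)/2-r'<0$. Hence \eqref{eq:slack} holds for a slightly smaller $\lambda$, which we fix.

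Let $\pi_m=\Pr[|X|^2<mw]$. By the Chernoff bound, $\pi_m\le\exp\{-\frac m2(w-1-\log w)\}$. The side information first says whether $|X|^2<mw$. If so, it reveals $X$, and we set $q_S=\delta_X$. Then \eqref{eq:kkt} holds, $g=0$ and the distortion is zero. If not, we use the random pair of Lemma~\ref{lem:blockmix} with $D'=D/(1-\pi_m)$, as in Lemma~\ref{lem:flat}, so that $g=mF$. The resulting $(\lambda,q)$ is optimal at $D$, and
\[
r_S(D)=r'+\pi_mF,\qquad V_S(D)=mF^2\pi_m(1-\pi_m).
\]
The saving is at most $r$ for large $m$. Letting $w\downarrow1-2r$ gives $\liminf_m-\frac1m\log V_m^*(D,r)\ge E(r)$.

\subsubsection{Converse proof of part 1)}
Positivity for every $m$ follows from Theorem~\ref{thm:lower}. For the exponent, fix $w\in(D,1-2r)$ and let $\eta=(1-w)/2-r>0$. Take any $S$ with $r_S(D)\le r$, and let $u$ be as in the proof of Theorem~\ref{thm:lower}. Averaging \eqref{eq:key} over $y\sim\mathcal N(0,(w-D)I_m)$ gives
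\[
\E\,u(X')\le-m\eta,\qquad X'\sim\mathcal N(0,wI_m).
\]
By \eqref{eq:support} at $D/2$ and at $D$, we have $\E g\le2mR(D/2)$. Since $g\ge0$, this gives $u\ge-2mR(D/2)$. Hence the set $A=\{u\le-m\eta/2\}$ satisfies $\Pr[X'\in A]\ge\eta/(4R(D/2))$.

By the law of large numbers, the log-likelihood ratio of $\mathcal N(0,wI_m)$ to $\gamma$ at $X'$ is $\frac m2(w-1-\log w)+o(m)$ with probability tending to $1$. A change of measure now gives, uniformly in $S$,
\[
mV_S(D)\ge\E\,u(X)^2\ge\Big(\frac{m\eta}2\Big)^2\gamma(A)\ge\exp\Big\{-\frac m2(w-1-\log w)-o(m)\Big\}.
\]
Letting $w\uparrow1-2r$ gives $\limsup_m-\frac1m\log V_m^*(D,r)\le E(r)$.\hfill$\square$

\end{document}
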